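# Exact conditions for adaptive multichannel signal detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ channels is observed in white Gaussian noise, and $k$ of them carry smooth signals of unknown shape. We let $k$, the smoothness $\sigma$ (within a compact interval), the radius of the smoothness ball and the size of the signals vary over an arbitrary set. We show that distinguishability is governed by one explicit series.

For Sobolev ellipsoids the criterion is exact in the constant, provided that the effective dimension tends to infinity and dominates the squared signal-to-noise ratio of a channel. For $L_p$-separation, $1\le p\le2$, it holds up to constants without the second proviso. Under the same conditions it gives the exact boundary, respectively the rate, for unknown $k$ and $\sigma$ at every sparsity. We also obtain exact results, in a dense and in a sparse zone, when each channel has its own smoothness.

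*Key words:* multichannel signal detection, adaptive minimax testing, sharp constants.

## 1 Statement of the problem

### 1.1 Model

We observe
$$dX_i(t)=f_i(t)\,dt+\varepsilon\,dW_i(t),\qquad t\in(0,1),\quad i=1,\dots,n,$$
where the $W_i$ are independent Wiener processes. Fix an orthonormal basis $(e_j)_{j\ge1}$ of $L_2(0,1)$. The variables $x_{ij}=\varepsilon^{-1}\int e_j\,dX_i$ are independent $N(\theta_{ij},1)$, where $\theta_{ij}=(f_i,e_j)/\varepsilon$. Unless stated otherwise, the signal sets are
$$F(\sigma,B,r)=\Big\{f:\ \|f\|_2\ge r,\ \ \sum_j j^{2\sigma}(f,e_j)^2\le B^2\Big\}.\tag{1}$$

Fix $0<\sigma_0<\sigma_1<\infty$. A *type* is a quadruple $\tau=(k,\sigma,B,r)$ with $1\le k\le n$, $\sigma\in[\sigma_0,\sigma_1]$ and $B,r>0$. A collection $\bar f=(f_1,\dots,f_n)$ is of type $\tau$ if exactly $k$ of the $f_i$ lie in $F(\sigma,B,r)$ and the others vanish. For a nonempty family $\mathcal T$ of types put
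$$\gamma=\gamma(\mathcal T)=\inf_\psi\Big\{E_0\psi+\sup_{\bar f}E_{\bar f}(1-\psi)\Big\}.$$
The infimum is over tests, and the supremum is over all $\bar f$ with a type in $\mathcal T$. We ask when $\gamma\to0$ and when $\gamma\to1$.

The objects $n,\varepsilon,\mathcal T$ depend on an index along which all limits are taken, and $n$ may remain bounded. Throughout, $h=k/n$, the letter $\xi$ denotes standard Gaussian variables or vectors, and $\Phi$ is the standard normal distribution function.

### 1.2 Earlier results

Ingster and Lepski [9] found the separation rates for $k\gtrsim\sqrt n$ and for $k\le n^\delta$, $\delta<1/2$. They showed that an unknown large $k$ costs a factor $\log\log n$, up to unspecified constants, and they also studied unknown $\sigma$.

Gayraud and Ingster [5] obtained the sharp constant for known $\sigma$ and $k=n^\delta$, $\delta<1/2$, assuming $\log n=o(\varepsilon^{-2/(2\sigma+1)})$. Their test does not depend on $\delta$.

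Kotekal and Gao [12] measured separation by the total energy. They found the rate for every $k$ and the rate of adaptation to $k$, for general kernels. For unknown $\sigma$ they corrected a claim of [9], and the $\log\log$ rate for dense signals is due to them. They do not address constants.

For one channel, the constant for known $\sigma$ is due to Ermakov [4] and the $\log\log$ price to Spokoiny [15]. Sharp adaptive results are in [10, Ch. 7] and [11].

Our main result, Theorem 1, is a criterion with exact constants for an arbitrary family $\mathcal T$. Theorem 2 is its version up to constants for the norms used in [9]. Theorems 3 and 4 apply the criterion to the adaptive problems of [9]. To our knowledge, the constants in these theorems are new, and so is a rate of adaptation to $\sigma$ valid for every $k$. Theorem 5 treats smoothness that changes from channel to channel.

## 2 A criterion of distinguishability

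### 2.1 The information function

Put $L_a(x)=e^{ax-a^2/2}$ and $\Psi(t)=(1+t)\log(1+t)-t$. For a positive random variable $L$ of mean one let $D_h(L)=E\Psi(h(L-1))$. Define
$$I(k,a)=nD_h(L_a(\xi)).$$
This is $n$ times the Kullback–Leibler divergence of $(1-h)N(0,1)+hN(a,1)$ from $N(0,1)$. Let $a(k,H)$ be the positive root of $I(k,a)=H$.

**Proposition 1.** *Uniformly in $1\le k\le n$ and $H\ge1$,*
$$a^2(k,H)\asymp\log(1+nH/k^2)+H/k.\tag{2}$$

*(1) If $k^2\gg nH$, or if $k^2\asymp nH$ and $k=o(n)$, then $a^2(k,H)\sim\log(1+2nH/k^2)$.*

*(2) If $k^2\ll nH$, then $a(k,H)\sim a_*$, where $x=\log(n/k)$, $y=\log(k/H)$ and*
$$a_*=\begin{cases}\sqrt{x-y},&x\le3y,\\ \sqrt{2x+2y}-\sqrt{2y},&0\le3y<x,\\ \sqrt{2x+2H/k},&y<0.\end{cases}\tag{3}$$

These expressions have parametric antecedents. For $H=1$, (3) is the boundary of Ingster [8] and Donoho and Jin [3]. For polynomial $k$ and $H$, its first two lines appear in Chan and Walther [1]. The order (2) is the change-point rate of Liu, Gao and Samworth [14]; see also [16].

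### 2.2 Ellipsoids

To a type $\tau$ attach the effective dimension $m=(B/r)^{1/\sigma}$, the *level* $l(\tau)=\lfloor\log_2m\rfloor$, the signal-to-noise ratio $b=r/\varepsilon$, and Ermakov's quantity
$$u=c_\sigma\frac{b^2}{\sqrt m},\qquad c_\sigma^2=\frac{2\sigma+1}{(4\sigma+1)^{1+1/(2\sigma)}}.\tag{4}$$
For $\lambda>0$ put
$$I_l(\lambda)=\inf_{\tau\in\mathcal T:\ l(\tau)=l}I(k,\lambda u),\qquad S(\lambda)=\sum_l\frac1{e^{I_l(\lambda)}-1}.$$
The sum runs over the levels that occur in $\mathcal T$.

**Theorem 1.** *Assume*
$$\inf_{\mathcal T}m\to\infty,\qquad \sup_{\mathcal T}b^2/m\to0.\tag{5}$$

*(1) If $S(\lambda)\to\infty$ for some fixed $\lambda>1$, then $\gamma(\mathcal T)\to1$.*

*(2) If $S(\lambda)\to0$ for some fixed $\lambda<1$, then $\gamma(\mathcal T)\to0$.*

Thus only the least informative type on each level matters, however many values of $k$, $\sigma$ and $B$ share that level. For a single type with $k=n^\delta$, $\delta<1/2$, we recover the boundary of [5]. On that boundary (5) reduces to the assumption of [5].

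### 2.3 General norms

Let $1\le p\le2$ and $q\ge p$. Take for $(e_j)$ a compactly supported, boundary-corrected wavelet basis of regularity above $\sigma_1$, ordered by resolution. Let $\Pi_l$ be the projection on resolution $l$; the coarsest resolution includes the scaling functions. We allow any norms satisfying
$$C^{-1}\sup_l2^{l\sigma}\|\Pi_lf\|_q\le\|f\|_{\sigma,q}\le C\sum_l2^{l\sigma}\|\Pi_lf\|_q$$
with one $C$ for all $\sigma\in[\sigma_0,\sigma_1]$. Besov norms have this property, and it is the property of Sobolev norms used in [9, (56)–(58)]. Replace (1) and (4) by
$$F(\sigma,B,r)=\{f:\|f\|_p\ge r,\ \|f\|_{\sigma,q}\le B\},\qquad u=\min(b,\ b^2/\sqrt m).\tag{6}$$

**Theorem 2.** *There are constants $0<\lambda_0<\lambda_1$ with the following property. For the sets (6) and any family with $\inf_{\mathcal T}m\to\infty$,*

*(1) $S(\lambda_1)\to\infty$ implies $\gamma(\mathcal T)\to1$;*

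*(2) $S(\lambda_0)\to0$ implies $\gamma(\mathcal T)\to0$.*

We do not determine the constant for the sets (6), nor for (1) when $b^2\gtrsim m$.

## 3 Adaptive problems

The quantity (4) equals $a$ at the radius
$$r(\sigma,B,a)=B^{1/(4\sigma+1)}(\varepsilon^2a/c_\sigma)^{2\sigma/(4\sigma+1)}.$$

### 3.1 Unknown large $k$

**Theorem 3.** *Fix $\sigma$, $B$, $t>0$ and $1/2<\delta_1<\delta_2\le1$. Let $n\to\infty$ and $\varepsilon^4n^{1-2\delta_1}\log\log n\to0$. Put*
$$r^*(k)=r\big(\sigma,B,k^{-1}\sqrt{2n\log\log n}\big),\qquad \mathcal T=\{(k,\sigma,B,tr^*(k)):n^{\delta_1}\le k\le n^{\delta_2}\}.$$
*Then $\gamma\to1$ if $t<1$, and $\gamma\to0$ if $t>1$.*

For the ellipsoid with $B=1$ and $\delta_1>1/2$, both unspecified constants in Theorem 3 of [9] can therefore be taken equal to $(2/c_\sigma^2)^{\sigma/(4\sigma+1)}$.

### 3.2 Unknown $k$ and $\sigma$

Put
$$\Lambda_k=\log(1+n/k^2),\quad \rho_k=\varepsilon^4\Lambda_k,\quad H_k=\log\log\rho_k^{-1},\quad A_k=\log(1+nH_k/k^2)+H_k/k.$$

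**Theorem 4.** *Let $\mathcal K\subset\{1,\dots,n\}$ be nonempty, with $\max_{\mathcal K}\rho_k\to0$. Fix $0<B_0\le B_1$ and $t>0$.*

*(1) Assume $\max_{\mathcal K}\varepsilon^2\Lambda_k^{2\sigma_1+1}\to0$. Consider the types $(k,\sigma,B,tr^*)$ with*
$$r^*=r\big(\sigma,B,a(k,H_k)\big).$$
*If $t<1$, then $\gamma\to1$ even when $k\in\mathcal K$ and $B\in[B_0,B_1]$ are known and only $\sigma\in[\sigma_0,\sigma_1]$ varies. If $t>1$, then $\gamma\to0$ even when all three parameters vary.*

*(2) For the sets (6) with $B=1$, assume instead $\max_{\mathcal K}\varepsilon^2A_k\to0$. There are constants $0<c_0<c_1$ such that the same two conclusions hold for $t<c_0$ and for $t>c_1$, with*
$$r^*=\max\big\{(\varepsilon^4A_k)^{\sigma/(4\sigma+1)},\ \varepsilon\sqrt{A_k}\big\}.$$

Part (1) applies to $\mathcal K=\{1,\dots,n\}$ as soon as $\varepsilon^2\log^{2\sigma_1+1}(1+n)\to0$. It shows that once $\sigma$ is unknown, ignorance of $k$ and $B$ costs nothing more, even in the constant.

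For $k\le n^\delta$, $\delta<1/2$, part (2) gives $A_k\asymp\log n+k^{-1}\log\log\varepsilon^{-1}$. Theorem 5 of [9] has $\log(n\log\varepsilon^{-1})$ in this place, which can be of larger order. Likewise, Theorem 4 of [9] has a logarithm where we have $H_k$. The reason is that the prior (75) of [9] draws the smoothness independently in each channel. Those rates belong to the following larger alternative.

### 3.3 Smoothness depending on the channel

Let $k$ be known. Suppose that each of the $k$ active channels has its own $\sigma^{(i)}\in[\sigma_0,\sigma_1]$ and that $f_i\in F(\sigma^{(i)},1,r(\sigma^{(i)}))$, for a given function $r(\cdot)$. Denote the minimax sum of errors by $\tilde\gamma$.

**Theorem 5.** *(1) Let $r(\sigma)=\Omega^{\sigma/(4\sigma+1)}$, where $\Omega\to0$ and $\Omega/\varepsilon^4\to0$. Then*
$$\tilde\gamma=2\Phi(-U/2)+o(1),\qquad U^2=\frac{k^2\Omega}{2n\varepsilon^4M},\qquad M=\Big(\frac1{4\sigma_0+1}-\frac1{4\sigma_1+1}\Big)\log\frac1\Omega.$$

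*(2) Let $k=o(\sqrt n)$ and $\varepsilon^2(\log n)^{2\sigma_1+1}\to0$. Let $\tilde a$ be given by (3) with $H=1$ and with $n\log\varepsilon^{-1}$ in place of $n$. Let $r(\sigma)=t\,r(\sigma,1,\tilde a)$ with fixed $t$. Then $\tilde\gamma\to1$ if $t<1$, and $\tilde\gamma\to0$ if $t>1$.*

Part (1) locates the boundary when $k^2\gg nM$; note that $c_\sigma$ has disappeared from it. The zone between the two parts is left open.

## 4 Proofs of Theorems 1 and 2

We use four standard facts.

* The variable $|\theta+\xi|$ increases stochastically with $|\theta|$.
* The Gaussian Poincaré inequality: $\operatorname{Var}g(\xi)\le E|\nabla g(\xi)|^2$.
* Let $\vartheta$ be a bounded random vector independent of $\xi$, and let $\mathcal D(s)$ be the divergence of the law of $\sqrt s\,\vartheta+\xi$ from that of $\xi$. By [6],
$$\mathcal D'(s)=\tfrac12E\big|E(\vartheta\mid\sqrt s\,\vartheta+\xi)\big|^2,\tag{7}$$
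and this is nondecreasing in $s$. In particular, $I(k,ta)\ge t^2I(k,a)$ for $t\ge1$.
* A law with mean $\mu$ has divergence at least $\mu^2/2$ from $N(0,1)$.

The last fact and the bounds $\Psi(t)\le t^2$ and $\Psi(t)\le t^2/(2\min(1,1+t))$ give
$$\frac{k^2a^2}{2n}\le I(k,a)\le\frac{k^2}n(e^{a^2}-1),\qquad I(k,a)\sim\frac{k^2a^2}{2n}\ \text{ as }a\to0,\tag{8}$$
uniformly in $k$ and $n$.

### 4.1 Lower bounds

For $z\in\mathbb R^d$ let $\pi_z$ be the law of $(\pm z_1,\dots,\pm z_d)$ with independent fair signs. Its likelihood ratio is $\mathcal L_z(x)=\prod_je^{-z_j^2/2}\cosh(z_jx_j)$. Put $\mathcal I(k,z)=nD_h(\mathcal L_z(\xi))$.

**Lemma 1.** *We have $\mathcal I(k,z)\le I(k,a)$, where $a^2=\sum_je^{z_j^2/2}(\cosh z_j^2-1)$. If $d=1$, then also $\mathcal I(k,z)\le I(k,|z|)$.*

*Proof.* Let $d=1$. Then $\mathcal L_z\ge e^{-z^2/2}$ and $E(\mathcal L_z-1)^2=\cosh z^2-1$. Since $\Psi''(t)=1/(1+t)$,
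$$D_h(\mathcal L_z)\le h^2a^2/2\le D_h(L_a)\qquad\text{for every }h\in(0,1].$$

This comparison tensorizes, as the "less noisy" ordering of channels does. For $c>0$ and $c'=1-h+hc$,
$$E\Psi(h(cL-1))=\Psi(c'-1)+c'D_{hc/c'}(L).$$
Conditioning on the other factors, we may therefore replace the factors of $\mathcal L_z$ one at a time by independent factors $L_{a_j}$, without decreasing $D_h$. Their product has the law of $L_a$.

The last claim follows from the convexity of $\Psi$. □

Let $Q_N$ be the law of the data when $N$ uniformly chosen channels receive independent means from $\pi_z$. Put $\bar L=dQ_k/dP_0$.

**Lemma 2.** *We have $\|Q_k-P_0\|_{TV}\le\sqrt{2\mathcal I(k,z)}$. For $1<\beta\le2$ and $y>0$,*
$$Q_k\big(\log\bar L>\mathcal I(k,\beta z)+y\big)\le C_\beta/y.$$

*Proof.* The function $\bar L$ is nondecreasing in every $|x_{ij}|$. Hence $Q_N(A)$ is nondecreasing in $N$ for each set $A=\{\bar L>c\}$.

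Let $N\sim\mathrm{Bin}(n,h)$ and $Q=EQ_N$. Then $\log dQ/dP_0=G=\sum_ig(x_i)$, where $g=\log(1-h+h\mathcal L_z)$. The median of $N$ is $k$, so
$$Q_k(A)-P_0(A)\le2(Q(A)-P_0(A)).$$
Taking $c=1$ and applying Pinsker's inequality gives the first claim.

Let $\vartheta\sim(1-h)\delta_0+h\pi_z$. Then $\nabla g(x)=E(\vartheta\mid\vartheta+\xi=x)$. Put $J=nE|\nabla g(\vartheta+\xi)|^2$ and $\eta=(\beta^2-1)/4$. By (7),
$$\mathcal I':=\mathcal I(k,\beta z)\ge\mathcal I(k,z)+2\eta J.$$
The function $g$ is convex, and even in each coordinate. Therefore
$$k\,E[g(z+\xi)-g(\xi)]\le kE\langle z,\nabla g(z+\xi)\rangle=nE\langle\vartheta,\nabla g(\vartheta+\xi)\rangle=J.$$
Let $k\le N\le(1+\eta)k$. Under $Q_N$, the mean of $G$ is then at most $\mathcal I(k,z)+\eta J$. Its variance is at most $2J$ by the Poincaré inequality. Thus
$$Q_N(G>\mathcal I'+y/2)\le\frac{2J}{(\eta J+y/2)^2}\le\frac1{\eta y}.$$

The probability $\pi=P(k\le N\le(1+\eta)k)$ is at least $\max\{e^{-k},\,1/2-1/(\eta^2k)\}$, so it is bounded below in terms of $\eta$. For $A=\{\log\bar L>\mathcal I'+y\}$ we have $P_0(A)\le e^{-\mathcal I'-y}$. Consequently
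$$\pi Q_k(A)\le Q(A,\ G\le\mathcal I'+y/2)+\frac\pi{\eta y}\le e^{-y/2}+\frac\pi{\eta y}.\qquad□$$

**Lemma 3.** *Take finitely many types $\tau\in\mathcal T$ and mutually orthogonal subspaces of $L_2(0,1)$, one for each type. In orthonormal coordinates of its subspace, let all sign changes of $\varepsilon z_\tau$ belong to the signal set of $\tau$. Suppose that $\mathcal I(k_\tau,\beta z_\tau)\le E_\tau$ for a fixed $\beta\in(1,2]$, and that $\sum_\tau(e^{E_\tau}-1)^{-1}\to\infty$. Then $\gamma\to1$.*

*Proof.* We pass to subsequences. If $\min E_\tau\to0$, apply the first claim of Lemma 2 to the minimizing type.

Otherwise $\Sigma=\sum e^{-E_\tau}\to\infty$. Mix the priors with weights $e^{-E_\tau}/\Sigma$. The resulting likelihood ratio is at least
$$\tilde L=\Sigma^{-1}\sum_\tau e^{-E_\tau}\bar L_\tau\mathbf 1\{\log\bar L_\tau\le E_\tau+y\}.$$
Lemma 2 gives $1-C_\beta/y\le E_0\tilde L\le1$. The terms are independent under $P_0$, so $\operatorname{Var}_0\tilde L\le e^y/\Sigma$. Hence
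$$\gamma\ge E_0\min(1,\tilde L)\ge1-C_\beta/y-(e^y/\Sigma)^{1/2},$$
and $y$ is arbitrary. □

**Proof of Theorem 1(1).** We use Ermakov's profile. Put $\nu=(4\sigma+1)^{1/(2\sigma)}m$ and $\omega(x)=(1-x^{2\sigma})_+$. Integrating over $(0,1)$,
$$\int\omega=\frac{2\sigma}{2\sigma+1},\qquad\int x^{2\sigma}\omega=\frac{1}{4\sigma+1}\int\omega,\qquad\int\omega^2=\frac{4\sigma}{4\sigma+1}\int\omega.\tag{9}$$
For small $\delta>0$ let $\nu'=(1-\delta)\nu$. Take $z_j^2$ proportional to $\omega(j/\nu')\mathbf 1\{j\ge\delta^2\nu'\}$, with $\sum z_j^2=b^2$. Riemann sums and (9) give, uniformly over $\mathcal T$,
$$\sum_j(j/m)^{2\sigma}z_j^2=b^2(1-\delta)^{2\sigma}(1+O(\delta^2)+o(1))\le b^2,$$
$$\tfrac12\sum_jz_j^4=u^2(1+O(\delta)+o(1)).$$
By the first relation, all sign changes of $\varepsilon z$ lie in (1). Also $\max z_j^2=O(b^2/m)\to0$. So Lemma 1 gives $\mathcal I(k,\beta z)\le I(k,\lambda u)$ if $\delta$ and $\beta-1$ are small enough.

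Choose finitely many types on distinct levels with $\sum(e^{I(k,\lambda u)}-1)^{-1}\to\infty$. The supports of their vectors $z$ are disjoint when the levels differ by at least some integer $d_\delta$. Keep the residue class of levels modulo $d_\delta$ with the largest sum, and apply Lemma 3. □

**Proof of Theorem 2(1).** For a type of level $l$, take $d\asymp2^{l-l_0}$ disjointly supported interior wavelets of resolution $l-l_0$. Let $f$ have coefficients $\pm\varepsilon z_0$ on them. Then $\|f\|_p$, $\|f\|_q$ and $\|f\|_2$ are all of order $\varepsilon z_0\sqrt d$.

Choose $z_0$ so that $\|f\|_p=r$. For a large constant $l_0$ we have $\|f\|_{\sigma,q}\le C2^{(l-l_0)\sigma}r\le B$. Moreover $z_0^2\asymp b^2/m$.

If $b^2\le m$, use $z=(z_0,\dots,z_0)$. If $b^2>m$, fix one such $f$ and use the one-dimensional prior on $\pm f$. In both cases Lemma 1 gives $\mathcal I(k,2z)\le I(k,\lambda_1u)$ for a constant $\lambda_1$. Different resolutions are orthogonal, so Lemma 3 applies. □

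### 4.2 Upper bounds

A *weight* is a finite sequence $w_j\ge0$ with $2\sum w_j^2=1$; put $\bar w=\max w_j$. In one channel let
$$T(w)=\sum_jw_j(x_j^2-1),\qquad v=E_\theta T=\sum_jw_j\theta_j^2.$$
Then $\operatorname{Var}_\theta T\le1+4v\bar w$. For $|s|\bar w\le1/4$,
$$\log E_\theta e^{s(T-v)}=\sum_j\Big[-sw_j-\tfrac12\log(1-2sw_j)+\frac{2s^2w_j^2\theta_j^2}{1-2sw_j}\Big]=\frac{s^2}2\big[1+O((|s|+v)\bar w)\big].\tag{10}$$
The pooled statistic $\bar T(w)=n^{-1/2}\sum_iT_i(w)$ is of the same form.

Let $Z(w)=\Phi^{-1}(F_w(T(w)))$, where $F_w$ is the null distribution function of $T(w)$. This variable is exactly $N(0,1)$ under $P_0$, and it is stochastically larger under any $\theta$.

**Lemma 4.** *For each $\eta\in(0,1]$ there is $\kappa>0$ with the following property. Fix $a_0,K>0$ and let $\bar w$ be small enough. If $a\ge a_0$, $a\bar w\le\kappa$ and $v\ge(1+2\eta)a$, then*
$$P_\theta\big(Z\le y+(1+\eta)a\big)\le\Phi(y),\qquad-K\le y\le a+K.$$

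*Proof.* By monotonicity we may shrink $\theta$ so that $v=(1+2\eta)a$. Let $\zeta_\theta(y)$ be the $\Phi(y)$-quantile of $T-v$ under $P_\theta$, and let $\zeta_0(y)$ be that of $T$ under $P_0$. The claim reads
$$\zeta_0(y+(1+\eta)a)\le v+\zeta_\theta(y).$$
It holds if each of the two quantiles is within $\eta a/2$ of its argument.

Consider any sequence with $a\to\infty$ and $a\bar w\to0$. By (10), $a^{-2}\log E_\theta e^{sa(T-v)}\to s^2/2$ for all real $s$. The Gärtner–Ellis theorem [2, Theorem 2.3.6] gives
$$\log P_\theta(\pm(T-v)>xa)\sim-x^2a^2/2,\qquad x>0,$$
and the same holds for $T$ under $P_0$. Since quantiles are monotone, both equal $y+o(a)$ uniformly in $|y|\le4a$.

Hence there are $\kappa$ and $A$, depending only on $\eta$, such that the claim holds when $a\ge A$, $a\bar w\le\kappa$ and $|y|\le2a$. This covers $a\ge\max(A,K)$. For $a_0\le a\le\max(A,K)$, use the asymptotic normality that (10) gives as $\bar w\to0$. □

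**Lemma 5.** *Put $g=g_{k,a}=\log(1-h+hL_a)$, $I=I(k,a)$ and $J=akEg'(\xi+a)$.*

*(1) We have $J\ge I$. If $a\ge1$ and $I\ge1$, then $J\ge ca$ with an absolute constant $c>0$.*

*(2) Let $\eta\in(0,1]$ and let $\xi_1,\dots,\xi_n$ be independent $N(0,1)$. Suppose that $Z_i\ge\xi_i$ for all $i$. Suppose also that $Z_i\ge\xi_i+(1+\eta)a$ whenever $i\le k$ and $\xi_i\in[-K,a+K]$. Then*
$$P\Big(\sum_ig(Z_i)\le I+\frac{\eta J}8\Big)\le\frac{32}{\eta^2J}+\frac{24\Phi(-K)}\eta.$$

*Proof.* Put $\chi=g'/a=hL_a/(1-h+hL_a)$ and $R(t)=E\chi(\xi+t)$. Let
$$G_t=\sum_{i\le k}g(\xi_i+t)+\sum_{i>k}g(\xi_i),\qquad\mu(t)=EG_t.$$
Then $\mu(a)=I$, and $\mu(0)\le0$ by Jensen's inequality. The derivative $\mu'=akR$ is nondecreasing, and $J=a\mu'(a)$. Thus
$$I\le\mu(a)-\mu(0)\le J.$$

Let $a\ge1$. If $R(a)\ge1/2$, then $J\ge a^2/2$. Otherwise $h<1$, and $R$ is a translate of the distribution function of $\xi+V/a$, where $V$ is an independent standard logistic variable. This function is log-concave, and its density at the median is at least an absolute constant $c>0$. So $(\log R)'\ge2c$ to the left of $a$, and
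$$I\le ak\int_0^aR\le\frac{akR(a)}{2c}=\frac J{2ca}.$$
This proves (1).

For (2), note that $(n-k)E\chi^2(\xi)\le nE[e^g\chi^2](\xi)=kR(a)$. The Poincaré inequality therefore gives $\operatorname{Var}G_t\le2a\mu'(t)$ for $t\ge a$.

Put $\Delta(t)=\mu(t)-I$. On $[(1+\eta/2)a,(1+\eta)a]$ we have $\Delta\ge\eta J/2$, so the integral of $\Delta'/\Delta^2$ over this interval is at most $2/(\eta J)$. Fix a point $t$ of the interval with $a\Delta'(t)/\Delta^2(t)\le4/(\eta^2J)$, and write $\Delta=\Delta(t)$. By Chebyshev's inequality,
$$P(G_t\le I+\Delta/2)\le32/(\eta^2J).$$

Next, $\sum g(Z_i)\ge G_t-Y$, where
$$Y=\sum_{i\le k}\mathbf 1\{\xi_i\notin[-K,a+K]\}\,(g(\xi_i+t)-g(\xi_i))\ge0.$$
The function $\chi(y)$ is nondecreasing, while $\chi(y)e^{-ay}$ is nonincreasing. So for each $s$ the law with density proportional to $\chi(y+s)e^{-y^2/2}$ lies stochastically between $N(0,1)$ and $N(a,1)$. It puts mass at most $2\Phi(-K)$ outside $[-K,a+K]$. Integrating over $0\le s\le t$,
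$$EY\le2\Phi(-K)(\mu(t)-\mu(0))\le2\Phi(-K)(\Delta+J)\le6\Phi(-K)\Delta/\eta.$$
Hence $P(Y\ge\Delta/4)\le24\Phi(-K)/\eta$. Since $\Delta/4\ge\eta J/8$, claim (2) follows. □

**The weights.** Given $\eta$, use (8) to choose $a_0\le1$ such that
$$I(k,a)\le(1+\eta)^2k^2a^2/(2n)\qquad\text{for }a\le a_0.$$
Put $a_s=a_0(1+\eta)^s$, and let $s(\tau)$ be the least $s\ge0$ with $\lambda u\le a_s$.

We construct sets $W_{l,s}$ of at most $C$ weights, each with $\bar w\le C2^{-l/2}$. They will have the following property: for every $\tau\in\mathcal T$, some $w\in W_{l(\tau),s(\tau)}$ satisfies
$$\sum_jw_j\theta_j^2\ge(1+\eta)^3\lambda u\ \text{ on }F(\sigma,B,r),\qquad a_{s(\tau)}\bar w\le\kappa.\tag{11}$$

*For Theorem 1*, take $\eta$ with $(1+\eta)^4\lambda\le1$. We may scale $\theta$ down so that $\sum\theta_j^2=b^2$. Then
$$\sum_j\omega(j/\nu)\theta_j^2\ge b^2\big(1-(m/\nu)^{2\sigma}\big)=\frac{4\sigma b^2}{4\sigma+1},\qquad\sum_j\omega^2(j/\nu)\le\nu\int\omega^2.$$
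By (9), the weight proportional to $\omega(j/\nu)$ gives $\sum w_j\theta_j^2\ge u$.

The functions $x\mapsto\omega(2^lx/\nu)$ belong to one family of nonincreasing functions, with uniformly bounded supports, that is compact in the uniform norm. Take a fine finite net in this family. Let $W_{l,s}=W_l$ consist of its members, sampled at $j/2^l$ and normalized. Replacing a function by its neighbour in the net changes the two bounds above by an arbitrarily small relative amount. So some $w\in W_l$ gives at least $u/(1+\eta)$. Finally, $a_{s(\tau)}\bar w\to0$ uniformly by (5).

*For Theorem 2*, take $\eta=1$ and $\lambda\le1$. Let $W_{l,s}$ consist of the flat weight on the first $d=\lceil\max(C2^l,a_s^2/\kappa^2)\rceil$ coordinates.

For large $C$, the resolutions not fully contained in these coordinates contribute at most $r/2$ to $\|f\|_p$, because $p\le q$. Since $p\le2$, it follows that $\sum_{j\le d}\theta_j^2\ge b^2/4$. For $s=s(\tau)$ we have $d\lesssim\max(m,b^2)$. So $\sum w_j\theta_j^2\ge cu$, and (11) holds with $\lambda=\lambda_0=\min(1,c/8)$.

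**The test.** Write $I_l=I_l(\lambda)$. By assumption $\sum_le^{-I_l}\to0$, so $\min_lI_l\to\infty$. For $s\ge1$ let $k_{l,s}$ be the least $k\le n$ with $I(k,a_s)\ge I_l$; pairs $(l,s)$ with no such $k$ are omitted. Reject the null hypothesis if, for some level $l$ of $\mathcal T$,
$$\bar T(w)\ge\sqrt{2I_l}+2\bar wI_l/\sqrt n\quad\text{for some }w\in W_{l,0},\tag{12}$$
or
$$\sum_ig_{k_{l,s},a_s}(Z_i(w))\ge I_l+2\log s\quad\text{for some }s\ge1,\ w\in W_{l,s}.\tag{13}$$
Product likelihood ratios like those in (13) are used in [1]. The weighted union bound over levels is the usual device of adaptive testing.

**Type I error.** For $c_j\ge0$, Lemma 1 of [13] states that
$$P\Big(\sum c_j(\xi_j^2-1)\ge2|c|_2\sqrt x+2|c|_\infty x\Big)\le e^{-x}.$$
So each event in (12) has probability at most $e^{-I_l}$. The exponential of the sum in (13) has null mean one, so each event there has probability at most $s^{-2}e^{-I_l}$. The total is at most $C\sum_le^{-I_l}\to0$.

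**Type II error.** Fix $\tau\in\mathcal T$, put $l=l(\tau)$ and $s=s(\tau)$, and take $w$ from (11).

Let $s=0$, and put $\mu=k\lambda u/\sqrt n$. Since $I_l\le I(k,\lambda u)\le(1+\eta)^2\mu^2/2$, we have $\mu\to\infty$, and the threshold in (12) is at most $(1+\eta+o(1))\mu$. The mean of $\bar T$ is at least $(1+\eta)^3\mu$. Its variance is at most $1+4\bar wE\bar T$. Chebyshev's inequality settles this case.

Let $s\ge1$. Then $I(k,a_s)\ge I(k,\lambda u)\ge I_l$, so $k_{l,s}\le k$. By (11), every active channel has $v\ge(1+2\eta)a_s$.

Put $\xi_i=\Phi^{-1}(F_i(Z_i))$, where $F_i$ is the distribution function of $Z_i$ under the alternative. The $\xi_i$ are independent $N(0,1)$, and $Z_i\ge\xi_i$. By Lemma 4, the hypothesis of Lemma 5(2) holds with $(k_{l,s},a_s)$, using any $k_{l,s}$ of the active channels.

By Lemma 5(1), $J\ge I_l$ always, and $J\ge ca_s$ once $a_s\ge1$. Hence eventually $\eta J/8\ge2\log s$ for all $l$ and $s$. The type II error is thus at most
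$$\frac{32}{\eta^2\min_lI_l}+\frac{24\Phi(-K)}\eta,$$
and $K$ is arbitrary. This proves Theorems 1(2) and 2(2). □

## 5 Proofs of Proposition 1 and Theorems 3–5

We pass to subsequences without further comment.

### 5.1 Proof of Proposition 1

If $k^2\gg nH$, use (8). If $k^2\asymp nH$, then (8) gives $a\asymp1$. If in addition $h\to0$, dominated convergence gives $I\sim k^2(e^{a^2}-1)/(2n)$. This proves (1).

Let $k^2\ll nH$, so that $a_*\to\infty$. We have
$$k(a^2/2-x-1)\le I(k,a)\le kE\log(1+e^{a^2/2-x+a\xi}).\tag{14}$$
For the left inequality, note that $I/n$ equals $ha^2/2$ minus the mutual information between the observation and its Bernoulli label. That information is at most the entropy of the label, hence at most $h\log(e/h)$. The right inequality follows from $Eg(\xi)\le0$.

Since $\log(1+t)\le t^s/s$ for $0<s\le1$, (14) gives
$$I/H\le s^{-1}\exp\{y+s(a^2/2-x)+s^2a^2/2\}.\tag{15}$$

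*The case $y\ge0$.* Put $s_*=1$ if $x\le3y$, and $s_*=\sqrt{2y}/a_*$ otherwise. In the second case $x=a_*^2(1/2+s_*)$ and $y=s_*^2a_*^2/2$.

For $a^2=(1-\delta)a_*^2$ and $s=\max(s_*,\delta/2)$, the exponent in (15) is at most $-\delta^2a_*^2/8$. Hence $I/H\to0$.

Now let $a=(1+\delta)a_*$. If $s_*\to0$, then $a_*^2\sim2x$, and (14) gives $I/H\to\infty$. Otherwise take $\delta<\liminf s_*$, and put
$$t_*=(1+s_*)a_*,\qquad\alpha_0=\Phi(-t_*),\qquad\alpha_1=\Phi(a-t_*).$$
Then $\alpha_0\le e^{-t_*^2/2}$ and $\alpha_1\gg e^{-s_*^2a_*^2/2}$. In both cases of the definition of $s_*$ we have $y\ge s_*^2a_*^2/2$ and $x-y=t_*^2/2-s_*^2a_*^2$. Therefore
$$k\alpha_1/H\to\infty,\qquad k^2\alpha_1^2/(n\alpha_0H)\to\infty.\tag{16}$$
Jensen's inequality on $\{\xi>t_*\}$ gives
$$I\ge n\alpha_0\Psi\big(h(\alpha_1/\alpha_0-1)\big)\gtrsim\min\{k\alpha_1,\ k^2\alpha_1^2/(n\alpha_0)\}\gg H.$$

*The case $y<0$.* By (14), $a^2(k,H)\le a_*^2+2$. Let $a^2=(1-\delta)a_*^2$. If $H/k\le\delta x/2$, then (15) with $s=\delta/4$ gives $I/H\to0$. Otherwise $H/k\to\infty$ and $a=O(\sqrt{H/k})$. Then (14) gives
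$$I\le k\{(a^2/2-x)_++a+1\}\le(1-\delta+o(1))H.$$

This proves (2). The order relation (2) follows by inspecting each case. □

### 5.2 Proof of Theorem 3

Uniformly in $k$ we have $u\to0$ and $m\to\infty$, so (5) holds. Since $m$ is proportional to $k^{2/(4\sigma+1)}$, the number of levels is of order $\log n$. By (8),
$$I(k,\lambda u)\sim\lambda^2t^{4+1/\sigma}\log\log n.$$
Hence $S(\lambda)=(\log n)^{1-\lambda^2t^{4+1/\sigma}+o(1)}$. Apply Theorem 1 with $\lambda=1/t$. □

### 5.3 Proof of Theorem 4

By (2), $a^2(k,H_k)\asymp A_k$. Also
$$\Lambda_k\le A_k\lesssim\min(H_k\Lambda_k,\ H_k+\Lambda_k).$$

(1) We have $m\asymp(\varepsilon^4A_k)^{-1/(4\sigma+1)}$, so
$$\log m\sim e^{H_k}/(4\sigma+1).\tag{17}$$
Condition (5) amounts to $A_k=o(m)$. If $\Lambda_k\le H_k$, this follows from (17). Otherwise $(A_k/m)^{4\sigma_1+1}\lesssim\varepsilon^4\Lambda_k^{4\sigma_1+2}\to0$.

Take $\lambda=1/t$. If $t<1$, then $\lambda u\le t\,a(k,H_k)$, so $I(k,\lambda u)\le t^2H_k$. As $\sigma$ varies, (17) shows that the number of levels is of order $e^{H_k}$. Thus $S(\lambda)\gtrsim e^{(1-t^2)H_k}\to\infty$.

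If $t>1$, then $I(k,\lambda u)\ge t^2H_k\ge t^2\log l(\tau)-C$ for every type. Hence $S(\lambda)\lesssim\sum l^{-t^2}\to0$, because the least level tends to infinity. Theorem 1 applies in both cases.

(2) At $r=tr^*$ we have $u\ge t\sqrt{A_k}$ if $t\ge1$, and $u\le t\sqrt{A_k}$ if $t\le1$. Moreover
$$\log m=\min\Big\{\frac1{4\sigma+1}\log\frac1{\varepsilon^4A_k},\ \frac1{2\sigma}\log\frac1{\varepsilon^2A_k}\Big\}+O(1).$$
So $m\to\infty$ and $l\lesssim e^{H_k}$. For large $t$ this gives $I(k,\lambda_0u)\ge2H_k\ge2\log l-C$, and $S(\lambda_0)\to0$.

For the lower bound, the number of levels is at least of the order of the smaller of the two logarithms above, and so tends to infinity.

* If $\Lambda_k\le H_k$, then $(\varepsilon^2A_k)^2\lesssim\rho_kH_k^3$, and the number of levels is $\gtrsim e^{H_k}$. For small $t$ we have $I(k,\lambda_1u)\le H_k/2$.
* If $\Lambda_k>H_k$, then $A_k\asymp\Lambda_k\asymp a^2(k,1)$. For small $t$ we have $I(k,\lambda_1u)\le1$.

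In both cases $S(\lambda_1)\to\infty$. Apply Theorem 2. □

### 5.4 Proof of Theorem 5(1)

Here $m=m(\sigma)=\Omega^{-1/(4\sigma+1)}$ and $r^4/m=\Omega$. Put $m_0=m(\sigma_0)$ and $m_1=m(\sigma_1)$, so that $M=\log(m_0/m_1)$.

*Upper bound.* For a large constant $C$ put $\tilde w_j=\max(j,m_1/C)^{-1/2}\mathbf 1\{j\le Cm_0\}$. For all $j$ and $\sigma$,
$$\tilde w_j\ge m^{-1/2}\Big(1+\frac{1-(j/m)^{2\sigma}}{4\sigma}\Big).$$
For $m_1/C\le j\le Cm_0$ this is the tangent inequality for $x^{-1/(4\sigma)}$ at $x=1$. Outside this range it follows from the choice of $C$.

Hence $\sum\tilde w_j(f_i,e_j)^2\ge r^2/\sqrt m=\sqrt\Omega$ in every active channel, whatever its smoothness. Also $\sum\tilde w_j^2=M+O(1)$. After normalization, $\bar T=\bar T(w)$ has mean at least $U(1+o(1))$ under the alternative.

Reject when $\bar T>U/2$. If $U$ is bounded, monotonicity and (10) bound each error by $\Phi(-U/2)+o(1)$. If $U\to\infty$, Chebyshev's inequality suffices.

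*Lower bound.* We may assume that $U$ is bounded. Cut $(m_1,m_0]$ into $\lfloor M/\log(1+\delta)\rfloor$ bands $(m/(1+\delta),m]$, discarding a remainder. On each band let $z_j$ be constant, with $\varepsilon^2\sum z_j^2=r^2(\sigma)$, where $m(\sigma)=m$. All sign changes are admissible, and
$$\tfrac12\sum z_j^4=(1+O(\delta)+o(1))\frac\Omega{2\delta\varepsilon^4}\to0.$$

Choose $k$ channels uniformly. In each, independently, choose a uniform band and random signs. The chi-square divergence $\chi^2$ of one active channel from the null law satisfies
$$k^2\chi^2/n\le U^2(1+O(\delta)+o(1)).$$
Let $\bar L$ be the full likelihood ratio, and let $N$ be the hypergeometric overlap of two independent sets of active channels. Sampling without replacement is dominated in convex order by sampling with replacement [7]. Therefore
$$E_0\bar L^2=E(1+\chi^2)^N\le e^{k^2\chi^2/n}\le e^{U^2}+O(\delta)+o(1).$$

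Put $Y=e^{U\bar T-U^2/2}$. By (10), $E_0Y^2=e^{U^2}+o(1)$ and $E_0\bar LY\ge e^{U^2}+o(1)$. Thus $E_0(\bar L-Y)^2\le O(\delta)+o(1)$, and
$$\tilde\gamma\ge E_0\min(1,\bar L)\ge E_0\min(1,Y)-O(\sqrt\delta)-o(1)=2\Phi(-U/2)-O(\sqrt\delta)-o(1).$$
Let $\delta\to0$. □

### 5.5 Proof of Theorem 5(2)

Since $\tilde a^2\lesssim\log n+\log\log\varepsilon^{-1}$, condition (5) holds and the number of levels is of order $\log\varepsilon^{-1}$.

*Lower bound.* Let $t<1$. Take $M'\asymp\log\varepsilon^{-1}$ values of $\sigma$ whose vectors $z$ from the proof of Theorem 1(1) have disjoint supports. Give each of the $k$ uniformly chosen channels an independent uniform choice among these vectors, with random signs. Call the resulting law $\tilde Q$. The set $A=\{d\tilde Q/dP_0>1\}$ is increasing in each $|x_{ij}|$.

Compare this with the law $Q'$ in which each of the $nM'$ pairs (channel, vector) is active independently with probability $k/(nM')$. By Lemma 1, its divergence from $P_0$ is at most $I(k,t\tilde a)$, computed with $nM'$ in place of $n$. This tends to zero by Section 5.1 with $H=1$.

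With probability at least $1/2-k^2/n$, at least $k$ pairs are active and no two of them share a channel. By monotonicity, as in Lemma 2,
$$\tilde Q(A)-P_0(A)\le3\,(Q'(A)-P_0(A))\to0.$$

*Upper bound.* Let $t>1$. Put $Z_i^*=\max_l\max_{w\in W_l}Z_i(w)$, with $l$ running over the levels that occur. Under the null hypothesis,
$$\alpha:=P_0(Z_i^*>y)\le C\Phi(-y)\log\varepsilon^{-1}.$$
For small $\delta>0$, Lemma 4 applies in each active channel with $(1+\eta)a=(1+\delta)\tilde a$. We use the notation of Section 5.1, with $H=1$ and $n\log\varepsilon^{-1}$ in place of $n$.

If $s_*\to0$, take $y=(1+\delta/2)\tilde a$. Then $n\alpha\to0$, while an active channel exceeds $y$ with probability tending to one.

Otherwise take $\delta<\liminf s_*$ and $y=t_*$. An active channel exceeds $y$ with probability at least $\alpha_1$. By (16), $k\alpha_1\to\infty$ and $k^2\alpha_1^2/(n\alpha)\to\infty$. Since $k^2=o(n)$, also $\alpha=o(\alpha_1)$. By Chebyshev's inequality, the test that rejects when
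$$\#\{i:Z_i^*>y\}>n\alpha+k\alpha_1/2$$
has vanishing errors. □
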